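# Online Routing with Unknown Service Times: A Tight log* m Randomized Competitive Ratio, Resource Augmentation, and Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online traveling salesman problem with $m$ servers in which each request has a service time that is learned only by performing the service. Service cannot be interrupted, and the objective is to minimize the time at which all requests are served and all servers are back at the origin. The best deterministic competitive ratio is known to be $\Theta(\log m/\log\log m)$. We prove that, over general metric spaces and against an oblivious adversary, the best randomized ratio is $(\frac12+o(1))\log^* m$, where $\log^*$ is the iterated logarithm. Our algorithm runs in expected polynomial time.

The lower bound holds even when the service times are i.i.d. from a known distribution. Conversely, for independent service times, a deterministic algorithm that knows only the means attains the same ratio of expected costs. With $\lambda m$ online servers that travel at speed $\gamma$, we show that the best randomized ratio is $\Theta(1+(\log^* m-\log^*\lambda)^+/\gamma)$.

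Finally, we allow a server to abandon a service, losing the work done. We then obtain a randomized algorithm with a constant competitive ratio, while the deterministic ratio remains $\Theta(\log m/\log\log m)$.

*Subject classifications:* online optimization; transportation; analysis of algorithms.

## 1. Introduction

In the online traveling salesman problem (TSP) with $m$ salesmen, requests appear over time at points of a metric space. The salesmen, or servers, must visit them and return to an origin as early as possible. The standard model assumes that a visit takes no time. For a repair company or a home-care agency, however, much of the day is spent on site, and the length of a job is often unknown until it is done.

This second kind of uncertainty is costly for a fleet. If one district turns out to hold much more work than the others, help must be sent there, and the help takes time to arrive. If the district is then still unfinished, more help must be sent. A dispatcher who sends too few servers pays for many rounds of travel, and one who sends too many deprives the other districts.

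Jaillet and Wagner (2008) showed that, without service times, a competitive ratio of 2 is attainable for every $m$. They ended their paper by asking what different degrees of information about service times are worth, naming exact values and probability distributions as examples. They also raised the case in which only the mean of the uncertain data is known. We answer these questions in terms of worst-case competitive ratios.

Exact values give a constant ratio. Distributions give a ratio that is unbounded but grows only as the iterated logarithm of $m$. Our main result is that the latter ratio can be attained with no information at all, provided that the dispatcher may randomize. By serving small random samples of a district's requests, the fleet can measure the work there well enough to replace a statistical model.

### 1.1. Literature Review

The online TSP was introduced by Ausiello et al. (2001). Multiple servers were studied by Ascheuer et al. (2000), Bonifaci and Stougie (2007), and Jaillet and Wagner (2008). The last two papers also consider resource augmentation. Lipmann et al. (2004) study dial-a-ride problems in which a destination is revealed only at pickup.

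The work closest to ours is that of Goko et al. (2022), whose model of scheduling with a metric state space contains our problem. They give an $O(\log m/\log\log m)$-competitive algorithm and a matching lower bound for deterministic algorithms. Kawase et al. (2025) obtain the same order in a more abstract model with setup times. We know of no earlier randomized bound of smaller order. Without travel, unknown processing times cost only a constant factor (Graham 1966, Shmoys et al. 1995).

For independent processing times with known means, Sagnol and Schmidt genannt Waldschmidt (2021) study parallel machines on which reassigning a job causes a delay. They prove a tight ratio of $\Theta(\log\log m)$ when the delay is comparable to the optimal makespan. Their jobs wait in the queues of individual machines, whereas our servers can share a list of requests. Our randomized lower bound, like theirs, uses Bernoulli jobs. Bast (2000) studies the related problem of handing out tasks in chunks when each chunk incurs an overhead.

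We borrow several techniques. Tour splitting is due to Frederickson et al. (1978), and our dispatching bound follows the list-scheduling argument of Graham (1966). Letting several servers share one route on a first-come, first-served basis appears in Kawase et al. (2025), who abstract the model of Goko et al. (2022). Counting by geometrically thinned samples goes back to Morris (1978) and Flajolet and Martin (1985). Giving exponentially more resources to the few subproblems that survive a round is the source of $\log^*$ bounds in parallel computing; see Gil et al. (1991), MacKenzie (1992), and Lenzen and Wattenhofer (2011). The particular difficulty here is that a sample must be paid for by serving it. A single long job ties up a server, and every new sample requires another trip.

### 1.2. Our Contributions

Table 1 summarizes the best-possible ratios over general metric spaces. Throughout, there are no capacity or precedence constraints, a central dispatcher observes all servers, and the adversary is oblivious.

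**Table 1.** Best-possible competitive ratios with $m$ servers. In the second row, the ratio is that of expected costs.

| Information at the release date | Uninterrupted service | Restarts allowed |
|---|---|---|
| Exact service times | $\Theta(1)$ | $\Theta(1)$ |
| Means or distributions of independent service times (randomization allowed) | $(\frac12+o(1))\log^* m$ | $\Theta(1)$ |
| None, randomized algorithms | $(\frac12+o(1))\log^* m$ | $\Theta(1)$ |
| None, deterministic algorithms | $\Theta(\log m/\log\log m)$ (Goko et al. 2022) | $\Theta(\log m/\log\log m)$ |

We first give a randomized algorithm that needs no information about service times and has ratio $\frac12\log^* m+O(\sqrt{\log^* m})$ (Theorem 1). For independent service times, knowledge of the means can replace the randomization (Theorem 2). We then prove a lower bound with the same leading constant (Theorem 3). It holds on a star, with all requests released at time 0 and with i.i.d. service times from a known distribution.

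These three theorems are proven under resource augmentation. No fixed increase in the speed or size of the fleet makes the ratio bounded. On the other hand, enlarging the fleet by a factor of $\log\log\log m$, or by any other fixed iterate of the logarithm, does.

Finally, we show that the option to abandon a service and later restart it gives a constant randomized ratio (Theorem 4). Interruptions do not improve the order of the deterministic ratio (Theorem 5). Our results concern growth in $m$, and we make no attempt to optimize the constants hidden in $O(\cdot)$.

**Outline.** In §2, we define the problem and our main algorithm. In §3, we prove the upper and lower bounds under resource augmentation. In §4, we study restarts. We conclude in §5.

## 2. Online Routing with Service Times

### 2.1. Multiple-Server Routing Problems

An instance consists of requests $(l_i,r_i,s_i)$, $i=1,\dots,n$, which we also call cities. Here $l_i$ is a location in a metric space with distance $d$ and origin $o$, $r_i\ge0$ is the release date, and $s_i\ge0$ is the service time. Several cities may share a location. To serve city $i$, one server must work at $l_i$ for $s_i$ consecutive time units, starting no earlier than $r_i$. Until §4, a service cannot be interrupted. All servers start at $o$ at time 0. The cost of a solution is the time at which all cities are served and all servers are back at $o$.

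The online algorithm does not know $n$. It learns $l_i$ at time $r_i$ and learns $s_i$ when the service ends. We assume that $l_i\ne o$. A city at the origin can be given to the first free server without affecting our bounds.

The offline algorithm knows everything and has $m$ servers of unit speed. Its optimal cost is $Z^*$. The online algorithm has $\lambda m$ servers that travel at speed $\gamma$, where $\lambda,\gamma\ge1$ and $\lambda m$ is an integer. Service times do not depend on $\gamma$. The case without resource augmentation is $\lambda=\gamma=1$. An online algorithm $A$ with cost $Z^A$ is $c$-competitive if $\mathbb E[Z^A]\le cZ^*$ on every fixed instance. All constants in $O(\cdot)$ are absolute.

Let $S=\sum_i s_i$. For a set $U$ of cities, let $\mathrm{MST}(U)$ be the length of a minimum spanning tree on $U\cup\{o\}$.

**Lemma 1.** *For every city $i$ and every set $U$ of cities,*
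$$r_i+s_i\le Z^*,\qquad 2d(o,l_i)\le Z^*,\qquad S\le mZ^*,\qquad \mathrm{MST}(U)\le mZ^*.$$

**Proof.** The first three bounds are immediate. For the last, shortcut the $m$ offline routes to $U\cup\{o\}$. Their union is connected. □

We collect some elementary facts. Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(r+1)=2^{\mathrm{tow}(r)}$, and $\log^*x=\min\{r\ge0:\mathrm{tow}(r)\ge x\}$. For $x\ge1$ we have $\log^*(2^x)=\log^*x+1$ and $\log^*(2x)\le\log^*x+1$. Consequently,
$$\log^*W\le\log^*m+W/m\qquad\text{for all }W\ge0. \tag{1}$$
If $k_1\ge8$ and $k_{g+1}=2^{k_g/2}$, then $k_{g+1}/4\ge2^{k_g/4}$, and so
$$\log^*k_g\ge\log^*k_1+g-3. \tag{2}$$
Splitting the sum at $2^j=2W$ gives
$$\sum_{j\ge1}\min\{2^j,\,4W^2/2^j\}\le8W. \tag{3}$$
Finally, let $X$ be a sum of independent $[0,1]$-valued random variables, with $\mathbb E[X]=\mu$. For $y>0$,
$$\mathbb P(X\ge y)\le(e\mu/y)^y\qquad\text{and}\qquad\mathbb P(X\le y)\le e^{y-\mu/2}. \tag{4}$$
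The first inequality is the Chernoff bound. The second is Markov's inequality for $e^{-X}$, using $e^{-x}\le1-x/2$ on $[0,1]$.

### 2.2. Batches, Segments, and Sweeps

All of our algorithms use the following framework, which we call Batch-and-Dispatch (BD). It has a parameter $\varepsilon\in(0,1]$. A *sortie* is one round trip from the origin by one server.

**Algorithm 1 (BD).**

(1) At each time $t=2^k$, $k\in\mathbb Z$, let $U$ be the set of released cities not yet in a batch. If $U\neq\emptyset$, $\mathrm{MST}(U)\le mt$, and $d(o,l_i)\le t$ for all $i\in U$, *launch* $U$ as a batch with *quota* $B=\varepsilon t$.

(2) Double and shortcut the spanning tree to obtain a tour of length at most $2mt$. Cut the tour into at most $1+2m/(\gamma\varepsilon)$ *segments*, each a path of cities of length at most $\gamma B$.

(3) For each segment, a *segment rule* issues sorties in *waves*. The first wave is issued at the launch. Each later wave is issued when all sorties of the previous wave have *reported* to the dispatcher.

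(4) All issued sorties wait in one queue. Any free server at the origin immediately takes a waiting sortie.

Because no city lies at $o$, no batch is launched at very small $t$, so the algorithm is well defined.

Fix a segment with quota $B$. Give its cities the *weights* $w_i=\min\{s_i/B,1\}$. Let $w(A)$ be the total weight of a set $A$ of its cities, and let $W$ be the weight of the whole segment. The algorithm does not know these weights.

Our basic operation is a *sweep* of $A$ with $K$ sorties. Each sortie drives to the first city of the segment and follows the segment in order. It serves each city of $A$ whose service has not yet begun, with ties between servers broken arbitrarily. There are two outcomes for a sortie.

- It is *exhausted* at the moment its total service time reaches $B$. It then reports, finishes the city in hand, and goes home.
- It *gets through* if it reaches the end of the segment without being exhausted. It then reports and goes home.

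The sweep *succeeds* if some sortie gets through, and otherwise it *fails*. The sorties need not leave at the same time.

**Lemma 2.** *If a sweep of $A$ with $K$ sorties fails, then $w(A)\ge K$. If it succeeds, then the service of every city in $A$ has begun. If it succeeds and no city of $A$ is served outside this sweep, then $w(A)<2K$.*

**Proof.** Different sorties serve disjoint sets of cities, and an exhausted sortie serves weight at least 1. This gives the first claim. A sortie that gets through leaves no unstarted city of $A$ behind it, which gives the second. Each sortie serves weight less than 1 before its last city and at most 1 at that city, which gives the third. □

### 2.3. A Randomized Algorithm

Our main algorithm, Count-then-Serve (CS), first finds an estimate $2^J$ of $W$ by sweeping thinner and thinner random samples. It then sends *crews* to sweep the whole segment. Define
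$$\Delta=\max\{1,\ \log^*m-\log^*\lambda\}.$$
Let $k_1$ be the least even integer with $k_1\ge\max\{8,\log_2\lambda\}$, and let $k_{g+1}=2^{k_g/2}$.

**Algorithm 2 (CS).** Run BD with $\varepsilon=(\gamma\Delta)^{-1/2}$ and the following segment rule.

(1) Each city independently draws a label $j\ge1$ with probability $j2^{-j-1}$. Let $A_j$ be the set of cities with label $j$. *Test $j$* is a sweep of $A_j$ with $j$ sorties.

(2) Wave 1 is test $k_1$. Wave $g\ge2$ consists of the tests $j$ with $k_{g-1}<j\le k_g$. Stop after the first wave in which some test succeeds, and let $J$ be the least successful test.

(3) Let $x_0=1$ and $x_{u+1}=2^{Jx_u}$. For $u=0,1,2,\dots$, issue as one wave *crew $u$*, a sweep of the whole segment with $16\cdot2^Jx_u$ sorties. Stop when a crew succeeds.

By Lemma 2, both stages terminate and every city is served. The crews can grow this quickly because a large underestimate of $W$ is correspondingly unlikely.

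The following is a corollary of Theorems 1 and 3, which are proven in §3.

**Corollary 1.** *Without resource augmentation, CS has competitive ratio $(\frac12+o(1))\log^*m$ as $m\to\infty$. The leading term is best-possible among randomized algorithms on general metric spaces.*

## 3. Resource Augmentation

### 3.1. Speed and Server Augmentation

We first state the main result of this subsection.

**Theorem 1.** *On every metric space, the competitive ratio of CS is at most*
$$\frac{\Delta}{2\gamma}+O\Big(1+\sqrt{\Delta/\gamma}\Big).$$

The proof has three parts. Lemma 3 bounds the cost of BD in terms of the numbers of waves and sorties. Lemmas 4 and 5 bound these two numbers for CS.

For a segment $\sigma$, let $B_\sigma$ be its quota, $W_\sigma$ its weight, and $\rho_\sigma$ the distance from $o$ to its first city. Let $N_\sigma$ and $F_\sigma$ be its numbers of sorties and waves. Set $\theta=1/(\gamma\varepsilon)$. Every sortie in this paper has the following three properties.

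(a) It drives from $o$ to a city of its segment, forward along the segment, and from a city back to $o$.

(b) It reports at most $\rho_\sigma/\gamma+3B_\sigma$ after it leaves, and it is home at most $2Z^*$ after it reports.

(c) Apart from services that it completes, it is stationary for at most $2B_\sigma$.

For sweeps, (a) and (c) are clear. Before reporting, a sortie spends at most $B_\sigma$ driving along the segment and at most $B_\sigma$ serving. Together with Lemma 1, this gives (b).

**Lemma 3.** *Let $A$ be BD with a segment rule that serves every city and satisfies* (a)–(c). *In every realization, $B_\sigma\le2\varepsilon Z^*$ for all $\sigma$,*
$$\sum_\sigma B_\sigma\le12mZ^*,\qquad\sum_\sigma B_\sigma W_\sigma\le mZ^*, \tag{5}$$
*and*
$$Z^A\le5Z^*+\frac{3+2\theta}{\lambda m}\sum_\sigma N_\sigma B_\sigma+\max_\sigma F_\sigma\Big(\frac{\rho_\sigma}{\gamma}+3B_\sigma\Big). \tag{6}$$

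**Proof.** By Lemma 1, all remaining cities are launched at the first power of two that is at least $Z^*$. Hence every launch time is below $2Z^*$, and the launch times sum to less than $4Z^*$. The quotas of the segments launched at time $t$ sum to at most $\varepsilon t+2mt/\gamma\le3mt$. Also, $\sum_\sigma B_\sigma W_\sigma\le S$. This proves the bound on $B_\sigma$ and (5).

A sortie for a segment launched at time $t$ drives for at most $2t/\gamma+B_\sigma=(1+2\theta)B_\sigma$. By (c), the total duration $V$ of all sorties satisfies
$$V\le S+(3+2\theta)\sum_\sigma N_\sigma B_\sigma.$$
Call a moment *saturated* if all $\lambda m$ servers are on sorties. The total saturated time is at most $V/(\lambda m)$.

Now fix a segment. From the issue of one of its waves until the last sortie of that wave leaves, every moment is saturated. These intervals are disjoint for different waves of the segment. By (b), the wave has reported at most $\rho_\sigma/\gamma+3B_\sigma$ after the interval ends. The last wave has therefore reported by time
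$$2Z^*+\frac{V}{\lambda m}+F_\sigma\Big(\frac{\rho_\sigma}{\gamma}+3B_\sigma\Big).$$
All sorties of the segment are home at most $2Z^*$ later. Because $S\le mZ^*$, (6) follows. □

In the next two lemmas we fix a segment and drop the subscript $\sigma$.

**Lemma 4.** *Under CS, $F\le7+(\log^*W-\log^*\lambda)^+$ in every realization.*

**Proof.** Let $G$ be the number of test waves and $H$ the number of crews, so that $F=G+H$. Because $2^{k_1}\ge\lambda$, (2) gives
$$\log^*k_g\ge\log^*\lambda+g-4.$$
We have $J=k_1$ if $G=1$, and $J>k_{G-1}$ otherwise. In both cases, $\log^*J\ge\log^*\lambda+G-5$. Moreover, $x_1=2^J$ and $x_{u+1}\ge2^{x_u}$, so $\log^*x_u\ge\log^*J+u$ for $u\ge1$.

If $H\ge3$, then crew $H-2$ failed, and $W\ge x_{H-2}$ by Lemma 2. Hence $\log^*W\ge\log^*\lambda+G+H-7$.

If $H\le2$ and $G\ge2$, then test $k_{G-1}$ failed, and $W\ge k_{G-1}$. Hence $\log^*W\ge\log^*\lambda+G-5\ge\log^*\lambda+F-7$.

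In the remaining case, $F\le3$. □

**Lemma 5.** *Under CS, $\mathbb E[N]=O(\lambda+W)$.*

**Proof.** The weight $w(A_j)$ is a sum of independent $[0,1]$-valued variables, and its mean is $jW/2^{j+1}$.

We first show that $2^J$ is not too large. For $j\ge k_1$, the event $J>j$ implies that test $j$ failed, and so $w(A_j)\ge j$. By (4),
$$\mathbb P(J>j)\le\min\{1,(2W/2^j)^j\}\le\min\{1,4W^2/4^j\}.$$
Using (3) and $2^{k_1}\le256\lambda$, we obtain
$$\mathbb E[2^J]=2^{k_1}+\sum_{j\ge k_1}2^j\,\mathbb P(J>j)\le256\lambda+8W. \tag{7}$$
If there is one test wave, the tests use $k_1\le2^J$ sorties. If there are $G\ge2$, they use at most $k_G^2=2^{k_{G-1}}\le2^J$ sorties. The tests and crew 0 thus use at most $17\cdot2^J$ sorties in all.

It remains to count the later crews. Put $y_j=W/(16\cdot2^j)$ and suppose that $J=j$. Crew $u+1$ is sent only if crew $u$ fails, which requires $x_u\le y_j$. If $y_j<1$, there is therefore no later crew. If $y_j\ge1$, the last crew has multiplier at most $2^{jy_j}$. Because the multipliers at least double, the later crews then use at most $32\cdot2^j\cdot2^{jy_j}$ sorties.

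The sets $A_j$ are disjoint, and the tests precede the crews. Lemma 2 therefore shows that $J=j$ implies $w(A_j)<2j$. The mean of $w(A_j)$ is $8jy_j$, so for $y_j\ge1$, (4) gives
$$\mathbb P(J=j)\le e^{2j-4jy_j}\le4^{-jy_j}.$$
The expected number of sorties in the later crews is thus at most
$$\sum_{j\ge1:\,y_j\ge1}32\cdot2^{j(1-y_j)}\le32\,\big|\{j\ge1:16\cdot2^j\le W\}\big|\le W.$$
Together with (7), this proves the lemma. □

**Proof of Theorem 1.** Our choice of $\varepsilon$ gives $\theta=\varepsilon\Delta=\sqrt{\Delta/\gamma}$. We bound the last two terms of (6).

By Lemma 5 and (5), $\sum_\sigma\mathbb E[N_\sigma]B_\sigma=O(\lambda mZ^*)$. The middle term therefore has expectation $O(1+\theta)Z^*$.

By Lemma 4 and (1), $F_\sigma\le\Delta+7+W_\sigma/m$. We have two bounds on the time per wave:
$$\frac{\rho_\sigma}{\gamma}+3B_\sigma\le\Big(\frac1{2\gamma}+6\varepsilon\Big)Z^*\qquad\text{and}\qquad\frac{\rho_\sigma}{\gamma}+3B_\sigma\le(\theta+3)B_\sigma.$$
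The first follows from Lemmas 1 and 3. The second holds because $\rho_\sigma$ is at most the launch time. Apply the first bound to $\Delta+7$ and the second to $W_\sigma/m$. Because $B_\sigma W_\sigma\le mZ^*$, the last term of (6) is at most
$$(\Delta+7)\Big(\frac1{2\gamma}+6\varepsilon\Big)Z^*+(\theta+3)Z^*=\Big(\frac{\Delta}{2\gamma}+O(1+\theta)\Big)Z^*.\qquad\square$$

CS computes only spanning trees and random labels. By Lemma 5 it issues $O(\lambda n)$ sorties in expectation, so it runs in expected polynomial time.

**Remark 1.** Lemma 3 with $\lambda=\gamma=\varepsilon=1$ also gives the first and last upper bounds of Table 1. If service times are known, one sweep with $\lfloor W\rfloor+1$ sorties completes a segment, and the ratio is constant. If nothing is known, crews of sizes $1,L,L^2,\dots$, for an integer $L\ge2$, give $N\le1+2LW$ and $F\le2+\log_Lm+W/m$. Taking $L$ of order $\log m/\log\log m$ recovers the deterministic bound of Goko et al. (2022).

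**Remark 2.** In the model of Goko et al. (2022), a job may also end at an unknown destination. Its unknown duration $p_i$ is at least the distance from its source $l_i$ to that destination. Let the server return to $l_i$ after the job, and regard the whole excursion as a service of length $s_i\le2p_i$. The bounds on $s_i$ and $S$ in Lemma 1 then lose a factor of 2, and the other bounds are unchanged. This affects only the lower-order terms, so Corollary 1 holds in that model as well.

### 3.2. Value of Distributional Information

In this subsection, the locations and release dates are fixed but arbitrary. The service times are independent random variables with finite means, and $\mathbb E[s_i]$ is revealed at time $r_i$. The offline algorithm sees the realized service times. The counting stage of CS can now be omitted.

**Algorithm 3 (CS-mean).** Run BD with $\varepsilon=(\gamma\Delta)^{-1/2}$ and the following segment rule.

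(1) Let $\mu=\sum_i\mathbb E[s_i]/B$, summed over the segment. Let $K_1$ be the least even integer with $K_1\ge\max\{8,\lambda,6\mu\}$, and let $K_{g+1}=2^{K_g/2}$.

(2) In wave $g$, sweep the whole segment with $K_g$ sorties. Stop when a sweep succeeds.

**Theorem 2.** *For independent service times with known means, the deterministic algorithm CS-mean satisfies*
$$\mathbb E[Z^{\text{CS-mean}}]\le\Big(\frac{\Delta}{2\gamma}+O\big(1+\sqrt{\Delta/\gamma}\big)\Big)\mathbb E[Z^*].$$

**Proof.** The segments and quotas do not depend on the service times. Fix a segment. Wave $g+1$ is issued only if $W\ge K_g$. Because $\mathbb E[W]\le\mu\le K_g/6$, (4) shows that this has probability at most $2^{-K_g}$. Hence
$$\mathbb E[N]\le K_1+\sum_{g\ge1}2^{-K_g/2}=O(\lambda+\mu).$$
We have $\sum_\sigma B_\sigma\mu_\sigma=\mathbb E[S]\le m\mathbb E[Z^*]$. With (5), this shows that the middle term of (6) has expectation $O(1+\theta)\mathbb E[Z^*]$.

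If $F\ge2$, then $W\ge K_{F-1}$, and (2) gives $F\le4+\log^*W-\log^*\lambda$. The conclusion of Lemma 4 therefore holds in every realization. The last term of (6) is then bounded exactly as in the proof of Theorem 1. □

### 3.3. Lower Bounds

We next show that even complete knowledge of the distribution cannot improve the leading term. A *star* consists of unit-length legs joined at the origin.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $m$, $\lambda$, and $\gamma$, there is a random instance on a star, with fixed locations, all release dates zero, and i.i.d. service times, on which every online algorithm $A$ satisfies*
$$\mathbb E[Z^A]\ge\Big(\frac{\Delta-\log^*\Delta}{2\gamma}-C\Big)\mathbb E[Z^*].$$
*The algorithm may be randomized and may know the distribution. In particular, the same expression is a lower bound on the competitive ratio of every randomized algorithm.*

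**Proof.** *Parameters.* Choose an absolute integer constant $C_0$ such that $\log^*(9^4z^{12})<\log^*z+C_0$ for all $z\ge1$. Let $L=\Delta-\log^*\Delta-C_0$. We may assume that $L\ge2$, because otherwise the claim is trivial for $C$ large enough. In particular, $\Delta=\log^*m-\log^*\lambda$. Define
$$a_0=\lceil8\lambda L^2\rceil,\qquad a_{r+1}=2^{a_r^3}.$$
Then $a_{r+1}^4\le2^{a_r^4}$. Also, $a_0\le9z^3$ for $z=\max\{\lambda,\Delta\}$. It follows that
$$\log^*(a_L^4)\le L+\log^*(a_0^4)<L+\log^*\lambda+\log^*\Delta+C_0=\log^*m,$$
and so $m>a_L^4$.

*The instance.* The star has $\lfloor m/2\rfloor$ legs. Let $\nu=a_L^2$, and place $\nu L$ cities at the tip of each leg. Each city is independently *long* with probability $1/\nu$. A long city has service time $1/L^2$, and every other city has service time zero.

*The offline cost.* Let $H$ be the number of long cities, so that $\mathbb E[H]\le mL/2$. Put $q=\lfloor2H/m\rfloor+1$. A leg with $h$ long cities can be covered by at most $1+h/q$ servers, each serving at most $q$ long cities. This uses at most $m/2+H/q\le m$ servers. Hence $Z^*\le2+q/L^2$, and
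$$\mathbb E[Z^*]\le2+(1+L)/L^2\le2+2/L. \tag{8}$$

*The online cost.* Condition on the random choices of the algorithm. The cities at a tip are i.i.d., so we may generate their service times as follows. Each leg has a tape of $\nu L$ i.i.d. entries, and the $k$th city begun on that leg receives the $k$th entry. Divide each tape into $L$ *blocks* of $\nu$ entries.

Let *round* $r$ be the time interval $[(r-1)/\gamma,\,r/\gamma)$. The origin is regarded as belonging to no leg. During a round, a server can work at the tip of a leg only if it is on that leg when the round starts. It can begin at most $L^2$ long cities during the round.

We define nested sets of legs. Let $\mathcal L_0$ contain all legs. For $0\le r<L$:

- let $\mathcal L_r'$ contain the legs of $\mathcal L_r$ that hold at most $2\lambda a_r$ servers at time $r/\gamma$;
- let $\mathcal L_{r+1}$ contain the legs of $\mathcal L_r'$ whose block $r+1$ has at least $a_r^2$ long entries.

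We claim that, for $r\ge1$, on each leg of $\mathcal L_r$ the algorithm has not finished reading block $r$ before time $r/\gamma$. Consider a leg of $\mathcal L_{r+1}$. Its block $r+1$ is unread when round $r+1$ starts, trivially for $r=0$ and by induction otherwise. During that round, at most $2\lambda a_rL^2<a_r^2$ long cities are begun on the leg. Some long entry of the block therefore remains unread, which proves the claim. In particular,
$$\mathcal L_L\ne\emptyset\quad\Longrightarrow\quad Z^A\ge L/\gamma. \tag{9}$$

Now expose the tapes in steps. In step $r+1$, expose block $r+1$ on the legs of $\mathcal L_r$. Then expose the entire tapes of the legs in $\mathcal L_r\setminus\mathcal L_{r+1}$. By the claim and induction, the first $r$ steps expose every entry read before time $r/\gamma$. They therefore determine the server positions at that time, and hence $\mathcal L_r'$. Conditional on these steps, the blocks numbered $r+1$ on the legs of $\mathcal L_r$ are independent and have their original distribution.

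We show that $|\mathcal L_r|\ge m/a_r$ is likely for all $r\le L$. It holds for $r=0$. Suppose that it holds for some $r<L$. There are $\lambda m$ servers, so $|\mathcal L_r'|\ge m/(2a_r)$. With $c=a_r^2\le\nu$, a block has at least $c$ long entries with probability at least
$$\binom{\nu}{c}\nu^{-c}(1-1/\nu)^{\nu-c}\ge c^{-c}/e.$$
Thus $|\mathcal L_{r+1}|$ is conditionally binomial, with mean at least
$$\frac{m}{2e\,a_r^{2a_r^2+1}}\ge\frac{2m}{a_{r+1}}.$$
Here we used $4e\,a^{2a^2+1}\le2^{a^3}$ for $a\ge8$. By Chebyshev's inequality, the conditional probability that $|\mathcal L_{r+1}|<m/a_{r+1}$ is at most $2a_{r+1}/m\le2/a_L^3\le1/L^2$.

Summing over the $L$ rounds gives $\mathbb P(\mathcal L_L\ne\emptyset)\ge1-1/L$. By (8) and (9),
$$\frac{\mathbb E[Z^A]}{\mathbb E[Z^*]}\ge\frac{L-1}{\gamma(2+2/L)}\ge\frac{L-2}{2\gamma}.$$
This proves the stated bound. By averaging, for each randomized algorithm some fixed realization of the service times gives at least this ratio. □

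A single city with a very long service time shows that the ratio is always at least 1. Because $\Delta-\log^*\Delta\ge\Delta/3$, Theorems 1 and 3 give the following.

**Corollary 2.** *Over general metric spaces, the best randomized competitive ratio is $\Theta(1+\Delta/\gamma)$, uniformly in $m$, $\lambda$, and $\gamma$. For fixed $\lambda$ and $\gamma$, it is $(1+o(1))(\log^*m)/(2\gamma)$ as $m\to\infty$.*

## 4. Interruptible Service

We now let a server abandon a service at any moment. The work is lost, and the city must later be served from the beginning. There is no resource augmentation in this section, so $\lambda=\gamma=1$. Lemma 1 remains valid.

### 4.1. Randomized Algorithms

Our main result for this subsection is the following.

**Theorem 4.** *If restarts are allowed, there is a randomized algorithm that uses no information about service times and is $O(1)$-competitive on every metric space, for every $m$.*

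We use BD with $\varepsilon=1$ and a segment rule that has only four waves. The first wave gives a rough estimate of $W$. The second estimates the number of jobs at each scale of length, and these estimates are most reliable for short jobs. The third uses the estimates to ration service time. It leaves so few cities unfinished, in expectation, that the fourth wave can send a server to each of them.

Fix a segment with $\nu$ cities, and measure time in units of its quota, so that $B=1$. An *attempt* on city $i$ with *cutoff* $x\le1$ serves the city until it is complete or $x$ time has passed. The attempt lasts $\min\{w_i,x\}$ and reveals whether $s_i>x$. If the city was completed earlier, then $s_i$ is known, and the server imitates the attempt by waiting.

An *experiment* $(q,x,b)$ selects each city independently with probability $q$ and attempts each selected city with cutoff $x$. As soon as the total time spent on its attempts reaches the *budget* $b$, its current attempts are stopped and its remaining attempts are canceled. The experiment is *complete* if this never happens, that is, if
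$$\sum_{i\text{ selected}}\min\{w_i,x\}<b.$$
Completeness thus depends only on the selection, and not on the schedule.

In each of the first three waves, every city has a *task* of duration at most 1. The task consists of that wave's attempts on the city, performed one after another by one server. The wave is a sweep in which tasks take the place of services, except that an exhausted sortie finishes its task before reporting. If the total duration of the tasks is less than the number of sorties, then some sortie gets through. In that case all tasks are finished when the wave has reported.

Let $a^*=\max\{1,\lceil\log_2\nu\rceil\}$. We call the algorithm Count-then-Serve-with-Restarts (CS-R).

**Algorithm 4 (CS-R).** Run BD with $\varepsilon=1$ and the following four waves.

(1) With one sortie, run the experiments $(4^{-j},2^{-j},2^{-j})$ for $j=1,2,\dots$, up to the first one that selects no city. Let $J$ be the index of the first complete experiment, and let $K=2^J$.

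(2) With $20K$ sorties, run the experiments $(1/(Ka^3),\,2^{-a},\,12K/a^2)$ for $a=1,\dots,a^*$. If experiment $a$ is complete, let $X_a$ be the number of its selected cities with $s_i>2^{-a}$. Otherwise let $X_a=0$. Create $Q_a=2Ka^3(X_a+a)$ *tickets* of type $a$.

(3) With $2+\lfloor\sum_a2^{-a}Q_a\rfloor$ sorties, attempt each unfinished city once, with cutoff 1. Whenever an unfinished attempt has lasted exactly $2^{-a}$, for some $1\le a\le a^*$, it must use a ticket of type $a$ to continue. If none is left, it is abandoned.

(4) Send one sortie to each city that is still unfinished, and serve that city to completion. These sorties report on departure.

Each of the first three waves has enough sorties. The budgets sum to less than 1 in wave 1 and to less than $20K$ in wave 2. In wave 3, the first $2^{-a^*}$ time units of all attempts take at most 1 in total, and a ticket of type $a$ pays for at most $2^{-a}$ further time. The cutoffs on one city sum to at most 1 in each wave. Properties (a)–(c) therefore hold.

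**Lemma 6.** *We have $\mathbb E[K]\le4+8W$. For every $a\ge1$, we have $\mathbb P(W>2aK^2)\le3e^{-a}$.*

**Proof.** Imagine that the selections of wave 1 are drawn for all $j\ge1$, which does not change $J$. Let $Y_j$ be the sum of $2^j\min\{w_i,2^{-j}\}$ over the cities selected by experiment $j$. That experiment is complete exactly when $Y_j<1$. The $Y_j$ are independent, and each is a sum of independent $[0,1]$-valued variables. Because $w_i\le2^j\min\{w_i,2^{-j}\}\le2^jw_i$,
$$W/4^j\le\mathbb E[Y_j]\le W/2^j.$$
For $j\ge2$, Markov's inequality gives
$$\mathbb P(J>j)\le\mathbb P(Y_{j-1}\ge1)\,\mathbb P(Y_j\ge1)\le2W^2/4^j.$$
Hence $\mathbb E[K]=2+\sum_{j\ge1}2^j\,\mathbb P(J>j)\le4+8W$ by (3).

By (4), $\mathbb P(J=j)\le\exp(1-W/(2\cdot4^j))$. Summing over those $j$ with $W/4^j>2a$ gives
$$\mathbb P(W>2aK^2)\le e\sum_{i\ge0}e^{-a4^i}\le3e^{-a}.\qquad\square$$

Let $n_a$ be the number of cities in the segment with $s_i>2^{-a}$. Summing a geometric series for each city gives
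$$\sum_{a\ge1}2^{-a}n_a\le2W. \tag{10}$$

**Lemma 7.** *For $1\le a\le a^*$, we have $\mathbb E[Q_a]\le2n_a+2a^4\mathbb E[K]$ and $\mathbb P(Q_a<n_a)\le5\cdot2^{-a}$.*

**Proof.** Condition on $K$, and consider experiment $a$ of wave 2. Let $Y$ be the number of its selected cities with $s_i>2^{-a}$. Then $Y$ is binomial with mean $\mu=n_a/(Ka^3)$. We have $X_a\le Y$, with equality if the experiment is complete. This gives the first claim.

If $Q_a<n_a$, then one of the following three events occurs.

(i) $W>2aK^2$. By Lemma 6, this has unconditional probability at most $3e^{-a}$.

(ii) $W\le2aK^2$ and the experiment is incomplete. For such $K$, the expected total length of the selected attempts is at most $W/(Ka^3)\le2K/a^2$, which is one sixth of the budget. Measure lengths in units of the cutoff $2^{-a}$ and apply (4). The probability is at most $2^{-12K2^a/a^2}\le2^{-a}$.

(iii) $Y<\mu/2-a$. By (4), this has probability at most $e^{-a}$.

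The three bounds sum to at most $5\cdot2^{-a}$. □

**Proof of Theorem 4.** By Lemma 6, waves 1 and 2 use $O(1+W)$ sorties in expectation. By Lemmas 6 and 7 and (10), the expected number of sorties in wave 3 is at most
$$2+4W+2\,\mathbb E[K]\sum_{a\ge1}a^42^{-a}=O(1+W).$$

A city is unfinished after wave 3 only if $s_i>1$ or it was refused a ticket. At most $W$ cities have $s_i>1$. At most $n_a$ cities ask for a ticket of type $a$, and none is refused unless $Q_a<n_a$. By Lemma 7 and (10), the expected number of sorties in wave 4 is at most
$$W+\sum_{a=1}^{a^*}5\cdot2^{-a}n_a\le11W.$$

Every segment therefore has $\mathbb E[N_\sigma]=O(1+W_\sigma)$ and $F_\sigma\le4$. Lemma 3, with $\theta=1$, gives $\mathbb E[Z^{\text{CS-R}}]=O(Z^*)$. □

### 4.2. Deterministic Algorithms

Randomization is essential in Theorem 4. The following argument is of the type used by Dynia et al. (2007) for collective tree exploration and by Goko et al. (2022). We include it to show that it survives interruptions.

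**Theorem 5.** *Every deterministic algorithm without information about service times has competitive ratio $\Omega(\log m/\log\log m)$ on stars. This holds even if an interrupted service may be resumed without loss.*

**Proof.** Let $m\ge4$, and let $L$ be the largest integer with $L^L\le m$. Take a star with $L^L$ legs and $m+1$ cities at each tip, all released at time 0.

Initially all legs are *open*, and a city on an open leg needs one unit of service. At each time $r=0,\dots,L-1$, the adversary keeps open the fraction $1/L$ of the open legs that hold the fewest servers, and closes the others. The last leg is closed at time $L$. When a leg is closed, each unfinished city on it is assigned a service time that is at most 1 and slightly exceeds the most service it has accumulated so far. These excesses are chosen to sum to at most 1. The resulting instance is consistent with everything the algorithm has observed.

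During $[r,r+1)$, at most $m/L$ servers can work on open legs. The total work on open legs is therefore at most $m$. Hence the last leg has an unfinished city at time $L$, so $Z^A\ge L$. The same bound gives $S\le m+1$.

Offline, the cities of a leg with total service time $s$ can be split into at most $1+s$ groups, each with total service time at most 2. This gives at most $2m+1\le3m$ round trips, each of duration at most 4. Hence $Z^*\le12$, and the ratio is at least $L/12$. □

## 5. Conclusion

We have determined, to leading order in $m$, the randomized competitive ratio of the online TSP with unknown service times on general metric spaces. It is $\frac12\log^*m$, far below the deterministic ratio. In the worst case, knowing the distribution of the service times is worth no more, to leading order, than being able to randomize. For independent service times, the means alone suffice. A constant ratio is recovered by knowing the exact service times, by enlarging the fleet by a very slowly growing factor, or by combining randomization with restarts.

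We mention two directions for future research. First, our lower bounds use stars with many legs, so they do not determine the ratio in particular spaces such as the Euclidean plane. Second, our servers are interchangeable until a service begins. Under capacity and precedence constraints, a server that loads goods becomes committed to services whose lengths it has not seen. We do not know how much sampling can help in that case.
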